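\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{An Elementary Proof of the Probabilistic Bounds for Randomized Sensor Selection in Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calle and Bopardikar showed that the steady-state error covariance of a Kalman filter with randomly drawn sensors lies, with high probability, between two deterministic matrices. Their theorem concerns sufficiently many scalar sensors drawn with replacement, under detectability, uncorrelated sensor noise and a positive definite process noise covariance. We give a short proof of it with the same constants. A scaling argument compares the steady-state solutions directly, without iterating the Riccati recursion. The random part rests on the observation that, in a suitable basis, the effect of one sensor on a matrix exponential can be bounded entry by entry. We quote no matrix concentration inequality, and use neither the Golden--Thompson inequality nor Lieb's theorem.
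\end{abstract}

\begin{keywords}
Sensor selection, Kalman filtering, Riccati equations, Matrix concentration
\end{keywords}

\section{Introduction}
A network that monitors weather, pollution or traffic may offer many more sensors than an estimator can afford to read. Drawing some of them at random is cheap, but it makes the accuracy of the estimator random as well. For the Kalman filter of a linear time-invariant (LTI) system, Calle and Bopardikar \cite[Theorem~1]{calle2021} controlled this randomness by bounding the steady-state error covariance from both sides in the semi-definite order. Their argument draws on random matrix theory and on the limiting behavior of the Riccati recursion. \emph{Can the same guarantee be reached by linear algebra and one-variable calculus?} We show that it can, because each sensor contributes a matrix of rank one and because the Riccati equation responds simply to scaling.

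\subsection{Literature Review}
The proof in \cite{calle2021} has two parts. First, the Ahlswede--Winter inequality \cite{ahlswede2002} is quoted to bound the information matrix of the selection. Second, three Riccati recursions are started from ordered initial conditions, the order is propagated by induction, and a limit is taken. The extensions in \cite{calle2023} rely on the same inequality, and \cite{calle2024} substitutes a refinement of it into the same derivation.

Concentration for sums of random matrices is usually proved by estimating the expected trace of an exponential, a method due to \cite{ahlswede2002} that we also follow. The obstacle is that the summands do not commute. In \cite{ahlswede2002}, and in Oliveira's treatment of rank-one summands \cite{oliveira2010}, it is overcome by the Golden--Thompson inequality. The standard proof of that inequality combines the Lie product formula with an inequality for traces of matrix powers \cite[Ch.~IX]{bhatia1997}. Tropp \cite{tropp2012} uses Lieb's concavity theorem instead. Mackey et al.\ \cite{mackey2014} avoid both results by means of exchangeable pairs, a mean value trace inequality and a differential inequality.

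Two ideas in our proof come from other settings. Katsnelson \cite{katsnelson2016} proved the rank-one case of the Bessis--Moussa--Villani conjecture by passing to a basis in which one matrix is diagonal and the other has nonnegative off-diagonal entries. We use the same basis. Examining the least $\tau$ with $P \preceq \tau P'$ is a classical device for monotone maps on cones \cite{thompson1963}, and related contraction properties of the Kalman filter are studied in \cite{bougerol1993} and \cite{wojtkowski2007}. The comparison principle for algebraic Riccati equations is itself well known \cite{ran1988}.

\subsection{Contributions}
Our contribution is a simpler proof of \cite[Theorem~1]{calle2021}, under the standing assumptions of that paper (Assumption~\ref{as:noise} below). Both parts of the original argument are replaced.

First, we compare two steady-state solutions using only the equations that they satisfy. This takes one strict matrix inequality, and removes the initial conditions, the induction over time and the limit from the comparison.

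Second, we prove the required concentration from scratch. Non-commutativity is handled by a single fact: the exponential is entrywise increasing on matrices with nonnegative entries. What remains is the scalar Chernoff computation. We do not know of an earlier derivation of matrix concentration along this route, although the resulting inequality is known.

\subsection{Outline of the paper}
Section~\ref{sec:problem} fixes the model and the sampling scheme. Section~\ref{sec:main} states two deterministic lemmas and the theorem, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation}
For symmetric matrices, $M \preceq N$ means that $N-M$ is positive semi-definite, and $M \prec N$ that it is positive definite. Inversion reverses both orders on positive definite matrices. In contrast, $M \leq N$ means that $M_{ij} \leq N_{ij}$ for all $i,j$. We write $I_r$ for the identity of order $r$, $\|\cdot\|$ for the Euclidean norm, and $\overline{\lambda}(\cdot)$ for the largest eigenvalue.

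\subsection{Sampling Scheme}
There are $n_c$ candidate sensors. Candidate $i$ measures the scalar $\bm{c}_i^T x$ of a state $x \in \mathbb{R}^m$, with noise variance $\bm{\sigma}_i^2 > 0$. A selection $\mathcal{S}$ consists of $n_s$ independent draws from a probability distribution $p$ on the candidates. We denote by $(c_j,\sigma_j^2)$ the parameters of the $j$-th sensor drawn.

\subsection{Model}
The state and the measurements obey
\begin{align*}
x_{t+1} = A x_t + w_t, \qquad y_t = C_{\mathcal{S}} x_t + v_t,
\end{align*}
where $C_{\mathcal{S}}$ has rows $c_1^T,\ldots,c_{n_s}^T$. The noises $w_t$ and $v_t$ are white, Gaussian, centered and mutually uncorrelated, with constant covariances $Q$ and $R_{\mathcal{S}}$. We keep Assumptions~1 and~2 of \cite{calle2021}, which amount to the following.

\begin{assumption}
\label{as:noise}
$Q \succ 0$ and $R_{\mathcal{S}} = \operatorname{diag}(\sigma_1^2,\ldots,\sigma_{n_s}^2) \succ 0$.
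\end{assumption}

In particular, $(A,Q^{1/2})$ is stabilizable.

\subsection{Sensor Selection for Kalman Filtering}
The selection affects the error covariance only through the information matrix
\begin{align*}
Y_{\mathcal{S}} := C_{\mathcal{S}}^T R_{\mathcal{S}}^{-1} C_{\mathcal{S}} = \sum_{j=1}^{n_s} Z_j, \qquad Z_j := \sigma_j^{-2} c_j c_j^T .
\end{align*}
The $Z_j$ are independent copies of a random matrix $Z$ that takes the value $\mathcal{Z}_i := \bm{\sigma}_i^{-2} \bm{c}_i \bm{c}_i^T$ when candidate $i$ is drawn. Thus $\mathbb{E}[Z] = \sum_i p_i \mathcal{Z}_i$.

For $Y \succeq 0$, a \emph{steady-state solution for $Y$} is a matrix $P \succ 0$ such that
\begin{align}
\label{eq:riccati}
P^{-1} = (A P A^T + Q)^{-1} + Y .
\end{align}
We recall the textbook fact \cite{anderson1979} that, if $Q \succ 0$ and $(A,Y^{1/2})$ is detectable, then the filtered error covariance with information matrix $Y$ converges to such a solution. This fact serves only to ensure that the matrices in the theorem exist, and none of our estimates uses it. Detectability of $(A,C)$ means that no eigenvector of $A$ with an eigenvalue of modulus at least one is annihilated by $C$. It therefore depends on $C$ only through its kernel.

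\subsection{Problem Statement}
\begin{problem}
\label{pr:bounds}
For an arbitrary distribution $p$, establish the bounds of \cite[Theorem~1]{calle2021} on the steady-state solution for $Y_{\mathcal{S}}$, without quoting a concentration inequality for matrices or a comparison theorem for Riccati equations.
\end{problem}

\section{Main Results}
\label{sec:main}
We first state two deterministic facts, and then the theorem that answers Problem~\ref{pr:bounds}.

\subsection{Deterministic Bounds}
The first lemma says that more information gives a smaller steady-state error.

\begin{lemma}
\label{lem:compare}
\textbf{(Steady-State Comparison)}
Let $Q \succ 0$ and $Y \succeq Y' \succeq 0$. If $P$ and $P'$ are steady-state solutions for $Y$ and $Y'$, respectively, then $P \preceq P'$.
\end{lemma}

The second bounds the effect of adding one sensor.

\begin{lemma}
\label{lem:rankone}
\textbf{(Rank-One Update)}
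Let $H \in \mathbb{R}^{r \times r}$ be symmetric, and let $u \in \mathbb{R}^r$ satisfy $\|u\| \leq 1$. Then, for every $\theta \in \mathbb{R}$,
\begin{align*}
\tr e^{H + \theta u u^T} \leq \tr e^{H} + (e^{\theta} - 1) \, u^T e^{H} u .
\end{align*}
\end{lemma}

Lemma~\ref{lem:rankone} is also a consequence of the Golden--Thompson inequality. The point here is that it has a direct proof of a few lines.

\subsection{Steady-State Solution Guarantees}

\begin{theorem}
\label{thm:main}
\textbf{(Probabilistic Steady-State Bounds \cite{calle2021})}
Let Assumption~\ref{as:noise} hold, and let $(A,\mathbb{E}[Z]^{1/2})$ be detectable. Suppose that $\rho \geq 1$ satisfies $\mathcal{Z}_i \preceq \rho \, \mathbb{E}[Z]$ for every candidate $i$, and that $\delta, \epsilon \in (0,1)$ satisfy
\begin{align}
\label{eq:samples}
n_s \epsilon^2 \geq 4 \rho \log \frac{2m}{\delta} .
\end{align}
Let $P_U$ and $P_L$ be the steady-state solutions for $(1-\epsilon) n_s \mathbb{E}[Z]$ and $(1+\epsilon) n_s \mathbb{E}[Z]$, respectively. Then, with probability at least $1-\delta$, the pair $(A,C_{\mathcal{S}})$ is detectable and the steady-state solution $P_{\mathcal{S}}$ for $Y_{\mathcal{S}}$ satisfies
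\begin{align*}
P_L \preceq P_{\mathcal{S}} \preceq P_U .
\end{align*}
\end{theorem}

\begin{remark}
In \cite{calle2021}, $\epsilon$ is defined by equality in \eqref{eq:samples}, while the interval stated for $\rho$ corresponds to strict inequality. Theorem~\ref{thm:main} covers both cases. Detectability of $(A,C_{\mathcal{S}})$, which is assumed there, is here part of the conclusion. As in \cite{calle2021}, the matrices $A$ and $\mathbb{E}[Z]$ may be singular.
\end{remark}

\begin{remark}
When $A = 0$, equation \eqref{eq:riccati} reads $P^{-1} = Q^{-1} + Y$, and the bounds of Theorem~\ref{thm:main} are equivalent to
\begin{align}
\label{eq:sandwich}
(1-\epsilon) n_s \mathbb{E}[Z] \preceq Y_{\mathcal{S}} \preceq (1+\epsilon) n_s \mathbb{E}[Z] .
\end{align}
The theorem thus contains the Ahlswede--Winter inequality for finitely supported rank-one summands, which is why we prove that inequality rather than cite it. A reader who prefers to cite it needs only Lemma~\ref{lem:compare} and the last step of the proof of Theorem~\ref{thm:main}.
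\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We derived the steady-state bounds of Calle and Bopardikar, in their setting and with their constants, from one scaling of the Riccati equation, one entrywise comparison of exponentials and Markov's inequality. Since the bounds are unchanged, we have not revisited the optimization of $p$ or the simulations in \cite{calle2021}. Our proof of Lemma~\ref{lem:rankone} relies on each sensor being scalar, as it is in \cite{calle2021}. It would be interesting to find an equally direct entrywise argument for vector-valued sensors.

\appendix

\subsection{Proof of Lemma~\ref{lem:compare}}
Let $\tau = \overline{\lambda}(P'^{-1/2} P P'^{-1/2})$, the least number with $P \preceq \tau P'$, and suppose that $\tau > 1$. Since $Q \succ 0$, we have $A P A^T + Q \prec \tau (A P' A^T + Q)$. Also $Y \succeq \tau^{-1} Y'$. Hence, by \eqref{eq:riccati},
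\begin{align*}
P^{-1} \succ \tau^{-1} \big[ (A P' A^T + Q)^{-1} + Y' \big] = (\tau P')^{-1} .
\end{align*}
So $P \prec \tau P'$, which contradicts the minimality of $\tau$.
\qed

\subsection{Proof of Lemma~\ref{lem:rankone}}
If $M \leq N$ and $M$ has nonnegative off-diagonal entries, then
\begin{align}
\label{eq:entrywise}
e^{M} \leq e^{N} .
\end{align}
Indeed, $0 \leq M + a I_r \leq N + a I_r$ for large $a$. Compare the two exponential series term by term and cancel $e^{a}$.

We may assume that $u \neq 0$. As in \cite{katsnelson2016}, work in an orthonormal basis whose first vector is $u / \|u\|$. Choose the other vectors to diagonalize the lower right block of $H$ of order $r-1$, and choose their signs so that $H_{1i} \geq 0$ for $i \geq 2$. All off-diagonal entries of $H$ are now nonnegative, and $u u^T = \operatorname{diag}(\|u\|^2, 0, \ldots, 0) \leq I_r$.

Thus $H + s u u^T \leq H + s I_r$ for $s \geq 0$, and the reverse holds for $s \leq 0$. Put $g(s) = u^T e^{H + s u u^T} u$. The $(1,1)$ entry of \eqref{eq:entrywise} gives
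\begin{align*}
g(s) \leq e^{s} g(0) \ \ (s \geq 0), \qquad g(s) \geq e^{s} g(0) \ \ (s \leq 0).
\end{align*}
Differentiating the exponential series and using cyclicity of the trace shows that $\frac{d}{ds} \tr e^{H + s u u^T} = g(s)$. Therefore, for either sign of $\theta$,
\begin{align*}
\tr e^{H + \theta u u^T} - \tr e^{H} = \int_0^{\theta} g(s) \, ds \leq (e^{\theta} - 1) \, g(0),
\end{align*}
as claimed.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
We show that \eqref{eq:sandwich} holds with probability at least $1-\delta$, and then apply Lemma~\ref{lem:compare}. If $\mathbb{E}[Z] = 0$, then every $Z_j$ vanishes and \eqref{eq:sandwich} always holds, so we exclude this case from the first two steps.

\emph{Step 1: Normalization.}
Write $\rho \, \mathbb{E}[Z] = B B^T$, where $B \in \mathbb{R}^{m \times r}$ has rank $r \leq m$. Since $Z_j \preceq B B^T$, the vector $\sigma_j^{-1} c_j$ is orthogonal to $\ker B^T$, and so equals $B u_j$ for a unique $u_j \in \mathbb{R}^r$. The $u_j$ are independent. Canceling $B$ and $B^T$ by a left inverse of $B$ gives
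\begin{align*}
u_j u_j^T \preceq I_r, \qquad \mathbb{E}[u_j u_j^T] = \rho^{-1} I_r ,
\end{align*}
and in particular $\|u_j\| \leq 1$. Set $W_k = \sum_{j \leq k} u_j u_j^T$, $W = W_{n_s}$ and $\mu = n_s / \rho$. Then $Y_{\mathcal{S}} = B W B^T$ and $n_s \mathbb{E}[Z] = \mu B B^T$. Hence \eqref{eq:sandwich} holds whenever all eigenvalues of $W - \mu I_r$ lie in $[-\epsilon \mu, \epsilon \mu]$.

\emph{Step 2: Chernoff bound.}
Apply Lemma~\ref{lem:rankone} with $H = \theta W_{k-1}$ and $u = u_k$. These are independent, so $\mathbb{E}[u_k^T e^{H} u_k] = \rho^{-1} \mathbb{E}[\tr e^{H}]$, and
\begin{align*}
\mathbb{E}[\tr e^{\theta W_k}]
&\leq \Big( 1 + \frac{e^{\theta} - 1}{\rho} \Big) \mathbb{E}[\tr e^{\theta W_{k-1}}] \\
&\leq e^{(\theta + \theta^2)/\rho} \, \mathbb{E}[\tr e^{\theta W_{k-1}}]
\end{align*}
for $|\theta| \leq 1$, by $e^{\theta} - 1 \leq \theta + \theta^2$ and $1 + x \leq e^{x}$. Starting from $\tr e^{\theta W_0} = r \leq m$, we obtain
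\begin{align}
\label{eq:mgf}
\mathbb{E}[\tr e^{\theta (W - \mu I_r)}] \leq m \, e^{\mu \theta^2}, \qquad |\theta| \leq 1 .
\end{align}
If $W - \mu I_r$ has an eigenvalue outside $[-\epsilon \mu, \epsilon \mu]$, then the trace in \eqref{eq:mgf} exceeds $e^{\mu \epsilon^2 / 2}$ for $\theta = \epsilon/2$ or for $\theta = -\epsilon/2$. By Markov's inequality and \eqref{eq:samples}, this has probability at most
\begin{align*}
2 m \, e^{\mu \epsilon^2 / 4} e^{-\mu \epsilon^2 / 2} = 2 m \, e^{-n_s \epsilon^2 / (4 \rho)} \leq \delta .
\end{align*}

\emph{Step 3: Comparison.}
Whenever \eqref{eq:sandwich} holds, we have $\ker C_{\mathcal{S}} = \ker Y_{\mathcal{S}} = \ker \mathbb{E}[Z]^{1/2}$, so $(A,C_{\mathcal{S}})$ is detectable and $P_{\mathcal{S}}$ exists. Lemma~\ref{lem:compare}, applied to each inequality in \eqref{eq:sandwich}, gives $P_L \preceq P_{\mathcal{S}} \preceq P_U$.
\qed

\end{document}
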